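\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the Time--Energy Trade-off for Oblivious Computation of MAX
in Noisy Random Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider computing the maximum of bits held by a known subset of
the $n$ nodes of a noisy random planar network. Protocols are
oblivious, the range is of the order of the connectivity threshold,
the noise and the allowed error are constant, and energy is the number
of transmissions. We determine the least energy, up to constant
factors, for every set of sources that extends $n^{\Omega(1)}$ hops
from the sink and every deadline $T$ above a constant multiple of that
distance. For $s$ evenly spread sources it is
$\Theta(\sqrt{sn}+n\log^2(2s)/T)$. In particular, noise creates a
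trade-off between time and energy even for sending one bit across the
network.
\end{abstract}

\section{Introduction}
We study how many transmissions a sensor network with noisy links
needs in order to compute the maximum (MAX) of its readings by a given
deadline. Some of the nodes hold readings, and all of them may relay.

The case in which every node holds a bit is well understood. The
histogram can be computed with $O(n\log\log n)$ transmissions
\cite{Ying06}, and this is optimal \cite{Dutta08}; see also
\cite{Karam11}. For MAX, Kanoria and Manjunath \cite{KM07} attain the
optimal number of transmissions, $\Theta(n)$, and the optimal time,
$\Theta(\sqrt{n/\log n})$, with one protocol. They remark that it is
surprising that neither has to be given up. We ask for which sets of
sources this remains possible, and what speed costs when it does not.

Two results on relaying a single bit are closest to ours. Along a
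chain of $\ell$ noisy links, a bit can travel at constant speed
\cite{RS94,Ling22}, and $O(\log\ell)$ transmissions per hop suffice
for this \cite{KM07}. In a layered graph of depth $\ell$ with
unrestricted in-degree, Makur, Mossel and Polyanskiy \cite{MMP20} show
that layers of width $\Theta(\sqrt{\log\ell})$ are necessary and
sufficient. Their model has no interference. In a wireless network the
nodes of a layer must take turns, so this scheme is cheap but slow. We
find the optimal curve between the two schemes and extend it to
arbitrary sets of sources. A different energy--latency trade-off
arises in noiseless networks when the transmission power can be varied
\cite{Balister11}. Here the power is fixed, and the trade-off is due
to noise.

\section{Model and Problem Description}
We use the network of \cite{KM07}. There are $n$ nodes placed
uniformly in the unit square, with range $r_n=\sqrt{13.75\ln n/n}$.
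The square is divided into $D\times D$ cells, where
$D=\lceil\sqrt{n/(2.75\ln n)}\rceil$. Logarithms are to base two, and
$L=\log n$. With high probability every cell has between $L/20$ and
$4L$ nodes \cite{Xue04,KM07}. We fix any such placement and take $n$
large. From now on $r_n$ is the unit of length. The side of a cell
then lies in $[1/3,1/\sqrt5]$, and nodes in equal or side-adjacent
cells are within range.

One bit is transmitted in a slot. A node receives it if the sender is
within distance $1$ and every other sender in that slot is at distance
at least $1+\Delta$, where $\Delta>0$. A collision conveys nothing.
Each reception is flipped independently with probability
$\epsilon\in(0,1/2)$. Our protocol also tolerates the clairvoyant
adversary of \cite{Feige00}, who may undo any of the flips.

Each node of a set $X$ of \emph{sources} holds a bit. A sink $o$ must
output their MAX (that is, their OR), with error probability at most
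$\delta\in(0,1/2)$ on every input. Protocols are \emph{oblivious}: the
senders in each slot are fixed in advance, given the placement, $X$
and $o$. The bits sent may be randomized. Let $E^*(X,T)$ be the least
number of transmissions of such a protocol that ends within $T$ slots.
This is the energy model $\mathsf{EM}_2$ of \cite{KM07}.

Let $R$ be the largest distance from a source to the sink. No protocol
has $T<R$. We assume that $R\ge n^\alpha$ for a fixed $\alpha>0$.
Implied constants may depend on $\epsilon,\delta,\Delta,\alpha$. The
answer involves three further parameters.
\begin{itemize}
\item $W$ is the least number of cells in a side-connected set of
cells that contains $X$ and $o$. Note that $W\ge R$.
\item $U=\sum_j\sqrt{m_j}$, where cell $j$ has $m_j$ sources.
\item $\Lambda$ is defined on a quadtree. Take a smallest square $Q_0$
of $2^J\times2^J$ cells that contains $X$ and $o$. It may protrude
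from the unit square, and $R<2^J\le13R$. Divide it repeatedly into
four children, down to single cells. Write $|Q|$ for the side of a
square $Q$, counted in cells. Call $Q$ \emph{occupied} if it contains
a source. For occupied $Q$ put
\[
\Lambda(Q)=|Q|+\Big(\sum_{Q'}\Lambda(Q')^2\Big)^{1/2},
\]
where $Q'$ runs over the occupied children of $Q$. Let
$\Lambda=\Lambda(Q_0)$.
\end{itemize}
By induction and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\Lambda=\max_\mu\sum_Q|Q|\sqrt{\mu(Q)},
\end{equation}
where $\mu$ ranges over the probability measures on $X$.

A walk through at most $2W$ cells visits all sources, and $\ell$
consecutive cells of it meet at most four squares of side $\ell$. So
the number $N_\ell$ of occupied squares of side $\ell$ satisfies
\begin{equation}\label{eq:count}
N_\ell=O\big(\min\{W/\ell,\;R^2/\ell^2\}\big).
\end{equation}
These squares contribute at most $\ell\sqrt{N_\ell}$ to
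\eqref{eq:dual}. Hence
\begin{equation}\label{eq:crude}
\Lambda^2=O(WR),\qquad \Lambda=O(RL).
\end{equation}

\subsection{Summary of Results and Organization of the Paper}
We show that there is a constant $\kappa$ such that, for all
$T\ge\kappa R$,
\[
E^*(X,T)=\Theta\Big((W+U)\sqrt{\log n}+\frac{\Lambda^2\log n}{T}\Big).
\]
The second term has no noiseless counterpart. Without noise, a
shallow-light tree \cite{KRY95} gives time $O(R)$ together with the
optimal $O(W+|X|)$ transmissions.

For one source at distance $\Theta(D)$ the formula reads
$\Theta(\sqrt n+n/T)$. Thus time multiplied by energy is $\Theta(n)$
for all deadlines from $\kappa R=\Theta(\sqrt{n/\log n})$ up to
$\sqrt n$. For $s$ evenly spread sources, time and energy can be order
optimal together if and only if $s=\Omega(\log n\,(\log\log n)^4)$.

Section~\ref{sec:upper} gives the protocol, Section~\ref{sec:lower}
the lower bound, and Section~\ref{sec:disc} these special cases.

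\section{MAX with a Deadline}\label{sec:upper}
Put $T_0=\min\{T/\kappa,R\sqrt L\}\ge R$. We describe a protocol with
three stages that takes $O(T_0)$ slots, with a constant independent of
$\kappa$. That constant is then taken as $\kappa$.

We repeat each bit a constant number of times. We may then assume that
receptions are \emph{faulty} independently with probability at most
$2^{-16}$, and that all other receptions are correct. We also colour
the cells periodically with a constant number of colours and let the
colours take turns. In the resulting logical slot, every cell can make
one transmission that is received in it and in its side-adjacent
cells.

The basic step is a vote between layers, as in \cite{MMP20}. A list of
transmissions \emph{carries} $b$ if at least three quarters of its
bits equal $b$. A node that decodes such a list of length $k$ by
majority errs only if at least $k/4$ of its receptions are faulty.
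This has probability at most $2^k2^{-4k}=2^{-3k}$.

In a \emph{vote}, each of $h$ nodes decodes the same lists, at most
five in number and each of length at least $k\ge8$. It then transmits
the OR of the results. Outside an event of probability at most
\begin{equation}\label{eq:vote}
2^h\,(5\cdot2^{-3k})^{h/4}\le2^{-kh/2},
\end{equation}
which depends only on the faults, the new list carries $1$ if some old
list carries $1$, and carries $0$ if all of them carry $0$.

\subsection{Stage 1: Intra-cell Computation}
We use Newman's witness discovery in the form given in \cite{KM07}.

\begin{theorem}[\cite{Newman04}, proof of Theorem 2]\label{thm:newman}
For each $\eta>0$, a single-hop network of $m$ nodes has an oblivious
protocol with $O(m)$ transmissions after which a designated node names
a node $w$. If some node holds a $1$, then $w$ holds a $1$ with
probability at least $1-\eta$.
\end{theorem}

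In a cell with $m\ge1$ sources, run this among the sources with
$\eta=\delta/2$. Choose $h=\lceil\sqrt{mL}/100\rceil$ helpers in the
cell and put $k=\lceil1000\sqrt{L/m}\rceil$, so that $kh\ge10L$.

The name of $w$ is broadcast with $O(\log 2m)$ repetitions of each
bit. We use enough repetitions that a given helper has a quarter of
the copies of some bit faulty with probability at most $1/(16m)$. Call
such a helper \emph{confused}. Next, every source repeats its bit $k$
times. Each helper decodes the bit of the source that it takes to be
$w$, and transmits the result. These $h$ bits are the list of the
cell. The cost is $O(m+mk+h)=O(\sqrt{mL})$.

Suppose that all $m$ sources hold $0$, and fix a value of $w$. A
helper can send $1$ only if it has at least $k/4$ faults from $w$, or
if it is confused and has at least $k/4$ faults from some source. This
has probability at most $2\cdot2^{-3k}$, independently for different
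helpers. By \eqref{eq:vote} and a union bound over $w$, the list
carries $0$ except with probability $mn^{-5}$.

For a fixed $w$ that holds $1$, a helper is confused or has at least
$k/4$ faults from $w$ with probability at most $1/8$. The chance that
this happens to more than $h/4$ helpers for some $w$ is at most
$me^{-\Omega(h)}=o(1)$. We have proved the following.

\begin{lemma}\label{lem:stage1}
Stage 1 takes $O(L)$ slots and $O(U\sqrt L)$ transmissions. If the
sources of a cell all hold $0$, its list carries $0$ with probability
at least $1-n^{-4}$. Otherwise it carries $1$ with probability at
least $1-\delta/2-o(1)$.
\end{lemma}

\subsection{Stage 2: Slow Inter-cell Computation}
Let $\ell_0$ be the largest power of two not exceeding $T_0/\sqrt L$.
Then $L^2\le\ell_0\le R$. In each occupied square of side at least
$\ell_0$ choose a source as its \emph{hub}, except that the hub of
$Q_0$ is the sink.

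Let $\mathcal W$ be a connected set of cells that attains $W$. Let $Q$
be an occupied square of side $\ell_0$, and let $P$ be the rectangle
in which it meets the unit square. The diameter of $Q$ is less than
$R$, so $\mathcal W$ is not contained in $Q$. Therefore
$\mathcal W\cap P$, together with the boundary cells of $P$, is
connected.

Cover this set by a walk of $O(|\mathcal W\cap P|+\ell_0)$ steps. Join
every $\ell_0$-th cell of the walk, starting with the first, to the
cell of the hub by a shortest path in $P$. A breadth-first tree of the
union, rooted at the cell of the hub, has depth at most $3\ell_0$ and
$O(|\mathcal W\cap P|+\ell_0)$ cells. By \eqref{eq:count}, all these
trees together have $O(W)$ cells.

Process the trees level by level from the leaves. In each cell,
$\lceil1000\sqrt L\rceil$ nodes vote on the lists of its children and
on its own list from Stage 1, if it has one. All lists have length at
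least $\sqrt L/100$, so each vote fails with probability at most
$n^{-5}$. The list of the root is repeated $\lceil\sqrt L\rceil$
times, and the hub decodes it.

\begin{lemma}\label{lem:stage2}
Stage 2 takes $O(T_0)$ slots and $O(W\sqrt L)$ transmissions. With
probability $1-o(1)$, the hub of every occupied square of side
$\ell_0$ obtains $1$ if some Stage 1 list in the square carries $1$,
and obtains $0$ if all of them carry $0$.
\end{lemma}

\subsection{Relaying a Bit at a Prescribed Speed}
Consider two nodes joined by a path of at most $\ell$ cells, where
$\ell\ge L^2$. Let $c$ be an integer with $1\le c\le\lceil\sqrt
L\rceil$. We send a bit using $O(c)$ slots and $O(L/c)$ transmissions
per hop. We need tree codes.

\begin{theorem}[\cite{Schulman96}]\label{thm:tree}
There are a finite alphabet $\Sigma$ and a length-preserving encoding
of binary strings over $\Sigma$ with the following properties. The
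$t$-th symbol depends only on the first $t$ bits. If two strings of
length $t$ have a longest common prefix of length $t'$, their
encodings differ in at least $(t-t')/2$ places.
\end{theorem}

Place a \emph{relay} in every $c$-th cell of the path, starting with
the sender. Put $k=Ac$ for a large constant $A$. To pass a bit to the
next relay, a relay transmits it $k$ times, and $k$ nodes vote in each
intermediate cell in turn. The last list is repeated $k$ times, and
the next relay decodes it. By \eqref{eq:vote} this fails with
probability at most $c2^{-k^2/2}$.

So in one \emph{round} of $O(c^2)$ slots, every relay can pass a
symbol of $\Sigma$ to the next one with $O(c^2)$ transmissions. The
failure events are independent over links and rounds. For large $A$
each has probability at most $p=2^{-21-c^2}$.

Put $N=\lceil5L/c^2\rceil$. As in \cite{KM07} we advance in
sub-stages, each of which crosses $N$ links in $10N$ rounds. We need
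error $p^{\Omega(N)}$, which is smaller than the bound stated in
\cite{RS94}. We obtain it by applying the method of \cite{RS94} to
counters. Tracking a walk by such codes is the subject of
\cite{ORS09}.

Number the relays of the sub-stage $0,\dots,N$. Relay $i$ has a
counter $z_i(t)$ that starts at $0$ and moves by $\pm1$. Relay $0$
uses $z_0(t)=t$ to send $1$ and $z_0(t)=-t$ to send $0$. In round $t$,
relay $i-1$ sends the $t$-th symbol of the encoding of its steps.
Relay $i$ finds a string of $t$ steps whose encoding is nearest to
what it has received. Let $\hat z_i(t)$ be the sum of that string,
with $\hat z_i(0)=0$. The step from $z_i(t)$ to $z_i(t+1)$ is upwards
if $\hat z_i(t)>z_i(t)$, downwards if $\hat z_i(t)<z_i(t)$, and
arbitrary otherwise. Relay $N$ decides by the sign of $z_N(10N)$.

By symmetry suppose that the bit is $1$. Put $a_i(t)=t-z_i(t)\ge0$, so
that $a_0=0$. Let $f_i(t',t)$ be the number of failures of the link
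into relay $i$ in rounds $t'+1,\dots,t$. We claim that for all $i\ge1$
and $t$ there is $t'\le t$ with
\begin{equation}\label{eq:lag}
a_i(t)\le a_{i-1}(t')+2+8f_i(t',t).
\end{equation}
This is clear if $a_i(t)=0$. Otherwise, let the last downward step up
to time $t$ be from $u$ to $u+1$. Then $a_i(t)=a_i(u)+2$. Let $t'$ be
the length of the longest correct prefix of the string decoded at time
$u$. We have
\[
z_i(u)\ge\hat z_i(u)\ge z_{i-1}(t')-(u-t'),
\]
so $a_i(u)\le a_{i-1}(t')+2(u-t')$. By Theorem~\ref{thm:tree} and the
choice of a nearest string, $f_i(t',u)\ge(u-t')/4$. This proves
\eqref{eq:lag}.

An error requires $a_N(10N)\ge10N$. Iterating \eqref{eq:lag} then
gives times $0\le t_0\le\dots\le t_N=10N$ with $\sum_i
f_i(t_{i-1},t_i)\ge N$. There are at most $2^{11N}$ such sequences of
times, and each involves at most $10N$ uses of links. So the error
probability is at most $2^{21N}p^N\le n^{-5}$.

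A sub-stage covers $Nc$ hops with $O(Nc^2)$ slots and $O(N^2c^2)$
transmissions, and $Nc=O(L/c)$. At most $Nc$ hops remain at the end.
We cross each of them by $\lceil2L\rceil$ repetitions, at a total cost
of $O(L^2/c)$.

\begin{lemma}\label{lem:relay}
For $\ell\ge L^2$ and $1\le c\le\lceil\sqrt L\rceil$, a bit can be
sent along a path of at most $\ell$ cells in $O(c\ell)$ slots, with
error probability at most $n^{-3}$. This uses $O(\ell L/c)$
transmissions, all from cells of the path.
\end{lemma}

\subsection{Stage 3: Fast Inter-cell Computation}
It remains to share the available time among the larger squares. Give
$Q_0$ the budget $T_0$. An occupied square $Q$ with $|Q|>\ell_0$ and
budget $T_Q$ keeps $t_Q=T_Q|Q|/\Lambda(Q)$. It gives the budget
$T_Q-t_Q$ to each occupied child. The identity
\[
\frac{|Q|^2}{t_Q}+\frac{(\Lambda(Q)-|Q|)^2}{T_Q-t_Q}
=\frac{\Lambda(Q)^2}{T_Q}
\]
shows by induction that $\sum_Q|Q|^2/t_Q\le\Lambda^2/T_0$.

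When the children of $Q$ have finished, their hubs send their bits to
the hub of $Q$, one after another, and it takes the OR. They use
Lemma~\ref{lem:relay} on paths inside $Q$, with $\ell=2|Q|$ and
$c=\lceil t_Q/|Q|\rceil\le\lceil\sqrt L\rceil$. This takes
$O(t_Q+|Q|)$ slots and $O(L|Q|^2/t_Q)$ transmissions.

Squares that are active at the same time are disjoint. Along a chain
of nested squares, the $t_Q$ sum to at most $T_0$ and the sides sum to
$O(R)$. There are $O(n)$ transfers, so all succeed with probability
$1-o(1)$.

\begin{lemma}\label{lem:stage3}
Stage 3 takes $O(T_0)$ slots and $O(L\Lambda^2/T_0)$ transmissions.
With probability $1-o(1)$ it gives the sink the OR of the bits
obtained by the hubs in Stage 2.
\end{lemma}

On the zero input the whole protocol errs with probability $o(1)$. On
any other input we follow one cell that contains a $1$, and the error
is at most $\delta/2+o(1)$. If $T_0=R\sqrt L$, then
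$L\Lambda^2/T_0=O(W\sqrt L)$ by \eqref{eq:crude}. So in all cases the
protocol meets the bound announced above.

\section{Optimality of the Protocol}\label{sec:lower}
Fix a correct protocol with $E$ transmissions and $T$ slots. Both are
at least $R$. Ignore transmissions that nobody receives. Any two
remaining senders in one slot are at least $\Delta$ apart.

Form a directed graph as follows. It has a vertex $(u,t)$ for each
transmission by a node $u$ in a slot $t$, a vertex $(x,0)$ for each
source, and the vertex $(o,T+1)$. Consecutive vertices of the same
node are joined by \emph{memory edges}. If a node receives $(u,t)$ and
has a later vertex, a \emph{reception edge} joins $(u,t)$ to the first
such vertex. Other receptions cannot affect the output. The
\emph{delay} of an edge is the difference of its two times. Since
simultaneous senders are separated,
\begin{equation}\label{eq:P}
\begin{gathered}
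\text{each vertex has $O(1)$ outgoing}\\
\text{reception edges of each given delay.}
\end{gathered}
\end{equation}

\subsection{Small Cuts}
Put $F=\lfloor\alpha L/(4\log(1/\epsilon))\rfloor$. Then
$F=\Theta(L)$, $F\le L$ and $\epsilon^{-F}\le R^{1/4}$. For a source
$x\ne o$, an \emph{$x$-cut} is a set of reception edges that meets
every path from $(x,0)$ to $(o,T+1)$. It is \emph{small} if it has
fewer than $F$ edges. A set of nodes is \emph{secluded} if it contains
a source, does not contain $o$, and is left by fewer than $F$
reception edges. We show that neither can occur often.

Suppose that $x$ has at least $R^{1/3}$ disjoint small cuts. We use a
percolation argument, as in \cite{ES99,MMP20}. The channel may be
viewed as replacing each bit by a fair coin with probability
$2\epsilon$. Each cut is replaced entirely with probability at least
$R^{-1/4}$, independently. So with probability $1-o(1)$ some cut is
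replaced, and then the output does not depend on the bit of $x$. This
contradicts $\delta<1/2$.

Now suppose that $A_1,\dots,A_q$ are disjoint secluded sets, with
$q\ge R^{1/3}$. Give one source in $A_i$ the bit $b_i$, and give all
other sources $0$. We reduce to noisy copies of the $b_i$ as in
\cite{GKS08}, and then use the weakness of non-adaptive noisy queries
(cf.\ \cite{Reischuk91}).

For each edge $e$ leaving $A_i$, let $y_e$ be an independent
$\epsilon$-noisy copy of $b_i$. Simulate two versions of $A_i$, one
for each value of $b_i$, and feed both the same incoming bits. If both
versions send the same bit on $e$, deliver a fresh noisy copy of it.
Otherwise deliver the bit sent by version $y_e$. In either case the
delivered bit is that of version $b_i$, flipped independently with
probability $\epsilon$. So the output has the correct law, and it is a
randomized function of $y=(y_e)$ alone.

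Let $Z_i$ be the likelihood ratio of $y$ when only $b_i$ is $1$,
relative to the zero input. Under the zero input the $Z_i$ are
independent with mean $1$, and
\[
\mathbb E Z_i^2\le\Big(\frac{(1-\epsilon)^2}{\epsilon}
+\frac{\epsilon^2}{1-\epsilon}\Big)^F\le\epsilon^{-F}\le R^{1/4}.
\]
Their average therefore has variance $o(1)$. So the laws of $y$ under
the zero input and under a single $1$ at a random index are at total
variation distance $o(1)$. This again contradicts $\delta<1/2$.

\begin{lemma}\label{lem:cuts}
A family of disjoint small $x$-cuts has fewer than $R^{1/3}$ members.
So does a family of disjoint secluded sets.
\end{lemma}

\subsection{The Cost without a Deadline}
We first bound $W$, using the moats of Goemans and Williamson
\cite{GW95}. Call a node \emph{busy} if more than $\sqrt L$
transmissions are made within distance $1$ of it. Only $O(E/\sqrt L)$
cells contain a busy node. Give a pair of nodes within range the
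length $0$ if both are busy, and the length $1$ otherwise. Let $d$ be
the shortest-path distance for these lengths.

At most $E(\sqrt L+1)$ reception edges have a sender that is not busy.
At most $(E+1)\sqrt L$ have a receiver that is not busy, since that
receiver transmits or is the sink. So $O(E\sqrt L)$ reception edges
lie on pairs of length $1$.

Let $M$ be the weight of a minimum spanning tree of $Y=X\cup\{o\}$
under $d$. Realize its edges by shortest paths. All but $2M$ of the
nodes on these paths are busy. The cells within distance $1$ of these
nodes form a connected set that contains $Y$. Hence
\begin{equation}\label{eq:WM}
W=O(M+E/\sqrt L).
\end{equation}

Let $H_i$ be the graph on $Y$ that joins pairs with $d\le i$, and let
$n_i$ be its number of components. Then $M=\sum_{i\ge0}(n_i-1)$. For
each $i\ge0$ and each component $C$ of $H_{2i}$ that avoids $o$, put
\[
A(C,i)=\{u:d(u,C)\le i\}.
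\]
There are at least $M/2$ such pairs $(C,i)$, and no $A(C,i)$ contains
$o$. An edge that leaves $A(C,i)$ has length $1$, and its sender $u$
has $d(u,C)=i$. All other components of $H_{2i}$ are farther from $u$.
So the edge determines $(C,i)$, and different pairs have disjoint sets
of outgoing edges.

Order the pairs by $i\le i'$ and $C\subseteq C'$. A chain gives
disjoint cuts for one source. An antichain gives disjoint sets of
nodes. By Lemma~\ref{lem:cuts}, at most $R^{2/3}$ pairs give secluded
sets. Therefore
\[
(M/2-R^{2/3})F=O(E\sqrt L).
\]
With \eqref{eq:WM} and $W\ge R$, this gives $E=\Omega(W\sqrt L)$.

Next apply Lemma~\ref{lem:cuts} to single sources. All but $R^{1/3}+1$
sources have at least $F$ outgoing reception edges. Let $m_j'$ of
these lie in cell $j$. Let $h_j$ be the number of transmissions made
within distance $1$ of that cell. Then $m_j'F\le h_j(h_j+1)$ and
$\sum_jh_j=O(E)$. Hence $(U-R^{1/3}-1)\sqrt F=O(E)$. Adding the two
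bounds gives the following.

\begin{lemma}\label{lem:static}
$E=\Omega((W+U)\sqrt L)$.
\end{lemma}

\subsection{The Cost of the Deadline}
Fix a source $x\ne o$. While some small $x$-cut has only unmarked
edges, mark all its edges. By Lemma~\ref{lem:cuts}, at most $FR^{1/3}$
edges become \emph{marked for $x$}. Give the unmarked reception edges
capacity $1$, and all other edges infinite capacity. The max-flow
min-cut theorem gives $F$ paths from $(x,0)$ to $(o,T+1)$, no two of
which share an unmarked reception edge. We call them the paths of $x$.

This already settles the case of one source. Each of its paths has at
least $R$ reception edges, with total delay at most $T+1$. So at least
$R/3$ of them are unmarked and have delay at most $2(T+1)/R$. By
\eqref{eq:P} there are only $O(ET/R)$ such edges in all. Hence
$ET=\Omega(R^2L)$.

With several sources, one transmission might serve fast paths of some
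sources and slow paths of others. We show that it is useful at only
one speed, up to a constant factor, and deduce that
$E=\Omega(L\Lambda^2/T)$.

\subsubsection{Weights on the sources}
By Lemma~\ref{lem:static} we may assume that $\Lambda^2\ge WT/\sqrt
L$. Then \eqref{eq:crude} gives $T=O(R\sqrt L)$ and $W=O(RL^{5/2})$.
Let $\ell_1$ be the largest power of two not exceeding $R/L$. By
\eqref{eq:count}, the squares of side less than $\ell_1$ contribute
$O(\sqrt{WR/L})=o(\Lambda)$ to \eqref{eq:dual}. Also
$N_{\ell_1}=O(L^{7/2})$.

Take a maximizer in \eqref{eq:dual}, and move its mass in each square
of side $\ell_1$ to one source of that square. Average three measures:
this one, the point mass at a source farthest from $o$, and the
uniform measure on the atoms of these two. The result $\mu$ has at
most $L^4$ atoms, each of mass at least $1/(3L^4)$, and
\[
\sum_{|Q|\ge\ell_1}|Q|\sqrt{\mu(Q)}\ge\Lambda/2.
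\]
Let $\beta(x,\ell)$ be the mass within distance $2\ell$ of $x$. Define
\[
\Phi=\sum_x\ \sum_{\ell_1\le\ell\le|x-o|}
\frac{\ell\,\mu(x)}{\sqrt{\beta(x,\ell)}},
\]
where $x$ runs over the atoms and $\ell$ over the powers of two. Sums
of this form are familiar from majorizing measures
\cite{Talagrand90}.

We check that $\Phi=\Omega(\Lambda)$. Fix $\ell$, and let $Q$ range
over the squares of side $\ell$ with positive mass. Let $\nu(Q)$ be
the total mass of the $O(1)$ such squares within distance $2\ell$ of
$Q$. Then $\beta(x,\ell)\le\nu(Q)$ for $x\in Q$, and
$\sum_Q\sqrt{\nu(Q)}=O(\sum_Q\sqrt{\mu(Q)})$. By Cauchy--Schwarz,
\[
\sum_x\frac{\mu(x)}{\sqrt{\beta(x,\ell)}}
\ge\sum_Q\frac{\mu(Q)}{\sqrt{\nu(Q)}}
=\Omega\Big(\sum_Q\sqrt{\mu(Q)}\Big).
\]
The atoms with $|x-o|<\ell$ are within $2\ell$ of each other, so they
contribute at most $1$ on the left. Multiplying by $\ell$ and summing
gives $\Lambda=O(\Phi+R)$. The farthest source alone gives $\Phi\ge
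R/6$, so indeed $\Phi=\Omega(\Lambda)$.

\subsubsection{Legs}
The atoms have at most $L^5$ paths in all. View each path as a
trajectory $\gamma:[0,T+1]\to\mathbb R^2$ that moves linearly along
each edge. Its speed is at most $1$.

For a path of $x$ and each $\ell$ in the sum defining $\Phi$, the
corresponding \emph{leg} runs from the first time at distance $\ell/2$
from $x$ to the first time at distance $\ell$. The legs of one path do
not overlap. Give a leg the weight $\omega$ and the nominal speed $v$
defined by
\[
\omega=\frac{\mu(x)}{\beta(x,\ell)},\quad
v=V\sqrt{\beta(x,\ell)},\quad V=\frac{\Phi}{6(T+1)}.
\]
Then $\omega\le1$, $v\ge L^{-3}$, and
\begin{equation}\label{eq:legs}
\sum_{\text{legs}}\omega v\ell=FV\Phi,\qquad \omega v^2=V^2\mu(x).
\end{equation}

Consider legs of distinct sources that pass through a common point.
Among those with $\beta\le a$, take one with the largest $\ell$. The
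sources of the others are within $2\ell$ of its source, so all these
sources together have mass at most $a$. Hence the legs with
$a/2<\beta\le a$ have total weight at most $2$. Summing over dyadic
$a$, we get for every such family of legs and every $g>0$
\begin{equation}\label{eq:pack}
\sum\omega=O(\log L),\qquad\sum_{v\le g}\omega v=O(g).
\end{equation}

\subsubsection{A scale at which the legs are nearly straight}
We claim that
\begin{equation}\label{eq:action}
\sum_{\text{legs}}\omega\int_{\text{leg}}|\gamma'(t)|^2\,dt
=O(E\log^2L).
\end{equation}
The speed is $0$ on a memory edge, and at most $1/\theta$ on a
reception edge of delay $\theta$. At almost every instant, the legs
that are traversing this edge, and for whose source it is unmarked,
have distinct sources. By \eqref{eq:pack} they contribute $O(\log
L)/\theta$ over the whole edge. The paths use at most $L^5$ edges out
of any vertex. By \eqref{eq:P}, the sum of $1/\theta$ over these edges
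is $O(\log L)$. Finally, traversals of marked edges contribute at most
$L^5FR^{1/3}=o(E)$. This proves \eqref{eq:action}.

Put $B=\lceil L^{11}\rceil$. There are $\Omega(L/\log L)$ integers $j$
with $R^{1/2}\le B^j\le R^{3/4}$. For each of them, partition time
into the intervals $[iB^j,(i+1)B^j)$. Trim every leg to the intervals
of the coarsest partition that it contains. Its displacement is still
at least $\ell/2-2R^{3/4}\ge\ell/3$.

Let $g_j(t)$ be the average of $\gamma'$ over the interval of length
$B^j$ that contains $t$. On a trimmed leg the functions $g_j-g_{j+1}$
are orthogonal, and their squared norms sum to at most
$\int|\gamma'|^2$. By \eqref{eq:action}, some $j$ satisfies
\begin{equation}\label{eq:flat}
\sum_{\text{legs}}\omega\int|g_j-g_{j+1}|^2\,dt
=O\Big(\frac{E\log^3L}{L}\Big)\le E.
\end{equation}
Fix this $j$ and put $\tau=B^j$. Call the intervals of length $\tau$
\emph{short}, and those of length $B\tau$ \emph{long}.

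A \emph{piece} is the part of a trimmed leg in one short interval. Its
\emph{velocity} $g$ is the value of $g_{j+1}$ there, and its
\emph{value} is $\omega v|g|\tau$. By \eqref{eq:legs} and the triangle
inequality, the pieces have total value at least $FV\Phi/3$.

\subsubsection{Discarding pieces}
First discard the pieces with $|g|<v$. By \eqref{eq:legs}, their total
value is at most $FV^2(T+1)=FV\Phi/6$.

Next discard a piece that starts at time $t$ unless
\begin{equation}\label{eq:steady}
|\gamma(t')-\gamma(t)-(t'-t)g|\le(t'-t)|g|/4
\end{equation}
for all $t'=t+\tau,t+2\tau,\dots$ up to the end of its long interval.
If \eqref{eq:steady} fails, the average of $|g_j-g_{j+1}|$ over
$[t,t']$ exceeds $|g|/4$. The Hardy--Littlewood inequality states that
the maximal forward averages of a sequence have $\ell^2$ norm at most
a constant times that of the sequence. Since $v\le|g|$, the value of
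the piece is at most $\omega|g|^2\tau$. So by \eqref{eq:flat} the
value discarded in this step is $O(E)$.

Say that two remaining pieces \emph{clash} if they are at the same
point at some instant and their velocities satisfy $|g|>4|g'|$.
Discard all pieces that clash. To bound the loss, fix two paths and a
long interval, which fixes $g$ and $g'$. Suppose that they clash in
short intervals starting at $t<t'$. At both of these times the paths
are within $2\tau$ of each other. By \eqref{eq:steady},
\[
4\tau\ge\Big(\frac34|g|-\frac54|g'|\Big)(t'-t)
\ge\frac7{16}|g|(t'-t).
\]
So there are at most $11/|g|$ clashes. Each involves two pieces of
value at most $|g|\tau$. The loss over all pairs of paths and all long
intervals is at most $22L^{10}(T+1)/B=o(R)=o(E)$.

The surviving pieces thus have total value at least $FV\Phi/6-O(E)$.

\subsubsection{Charging the transmissions}
By \eqref{eq:steady}, a surviving piece has displacement at least
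$3|g|\tau/4$. So it contains at least $3|g|\tau/4-2$ whole reception
edges. At most $|g|\tau/4$ of them have delay above $4/|g|$. At most
$FR^{1/3}$ are marked for its source, whereas $|g|\tau\ge
R^{1/2}/L^3$. Hence at least $|g|\tau/4$ are unmarked and have delay
at most $4/|g|$. Charge $4\omega v$ to each of these edges. This
covers the value of the piece.

Now fix a transmission. The pieces that charge edges out of it all
pass through it, and they do not clash. So their speeds $|g|$ lie in
$[g_0,4g_0]$ for some $g_0\le1$. By \eqref{eq:P}, they charge
$O(1/g_0)$ of its edges. Each edge is charged by legs of distinct
sources with $v\le4g_0$, and so receives $O(g_0)$ by \eqref{eq:pack}.
The transmission therefore receives $O(1)$ in all. It follows that
$FV\Phi=O(E)$. Since $V=\Phi/(6(T+1))$ and $\Phi=\Omega(\Lambda)$, we
have proved the following.

\begin{lemma}\label{lem:deadline}
$E=\Omega(L\Lambda^2/T)$.
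\end{lemma}

Section~\ref{sec:upper} and Lemmas~\ref{lem:static}
and~\ref{lem:deadline} together give our main result.

\begin{theorem}\label{thm:main}
Fix $\epsilon,\delta\in(0,1/2)$ and $\Delta,\alpha>0$. There is a
constant $\kappa$ such that the following holds with high probability
over the placement of the nodes. For every sink, every set $X$ of
sources with $R\ge n^\alpha$, and every $T\ge\kappa R$, the least
number of transmissions of an oblivious protocol that computes MAX in
$T$ slots with error at most $\delta$ is
\[
E^*(X,T)=\Theta\Big((W+U)\sqrt{\log n}+\frac{\Lambda^2\log n}{T}\Big).
\]
\end{theorem}

\section{Discussion}\label{sec:disc}
\subsection{Evenly Spread Sources}
Let $|X|=s$ and $q=\min\{s,D^2\}$. Call $X$ \emph{evenly spread} if
$R=\Omega(D)$ and every block of $\ell\times\ell$ cells with $\ell\ge
D/\sqrt q$ has $O(s\ell^2/D^2)$ sources. Examples are one distant
source, one source in every cell, and all $n$ nodes.

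Joining the sources and the sink to a comb with $\lceil\sqrt q\rceil$
rows gives $W=O(D\sqrt q)$. Cauchy--Schwarz gives $U\le D\sqrt s$. The
bound $N_\ell\le q$ and \eqref{eq:count} give $\Lambda=O(D\log2q)$.

Conversely, let $\mu$ be uniform on $X$. For $\ell\ge D/\sqrt q$ every
square has mass $O(\ell^2/D^2)$. So each such level contributes
$\Omega(D)$ to \eqref{eq:dual} and has $N_\ell=\Omega(D^2/\ell^2)$.
With \eqref{eq:count} and $\Lambda,W\ge R$, we get
$\Lambda=\Omega(D\log2q)$ and $W=\Omega(D\sqrt q)$. If $s>D^2$, then
$m_j=O(s/D^2)$ for all $j$, so $U=\Omega(D\sqrt s)$. Finally,
$D^2L=\Theta(n)$ and $\log2q=\Theta(\log2s)$.

\begin{corollary}\label{cor:even}
For $s$ evenly spread sources and $T\ge\kappa R$,
\[
E^*(X,T)=\Theta\Big(\sqrt{sn}+\frac{n\log^2(2s)}{T}\Big).
\]
\end{corollary}

At $T=\Theta(D)$ the second term is $\Theta(\sqrt{n\log
n}\,\log^2(2s))$. It is at most a constant times the first exactly
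when $s=\Omega(\log n\,(\log\log n)^4)$. This is the threshold above
which optimal time costs only a constant factor in energy.

\subsection{Data in Every Cell}
With $s=n$, Corollary~\ref{cor:even} recovers the result of
\cite{KM07} for MAX. The inter-cell stage of that protocol starts with
one bit in each cell. It uses $\Theta(n)$ transmissions, and only the
cell centers relay. If the other nodes help, the optimum for this task
is $\Theta(n/\sqrt{\log n})$, and it is attained in optimal time.

\section{Conclusion}
For oblivious protocols we have found the order of the number of
transmissions needed for MAX, as a function of the deadline and of the
positions of the sources. The trade-off has a simple cause. A
transmission can be heard by many relays, but interference allows only
a few of them to act on it soon afterwards.

The theorem does not cover deadlines between $R$ and $\kappa R$, or
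sources that all lie within $n^{o(1)}$ hops of the sink. We also do
not know whether non-oblivious protocols can avoid the trade-off, or
what the corresponding formula is for the histogram.

\end{document}
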